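# A sharp gain threshold and a second-order error bound for the warm-started continuation/GMRES method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The continuation/GMRES method (C/GMRES) traces the solution of a nonlinear receding horizon control problem with a few GMRES iterations per sample. This paper improves Ohtsuka's error analysis without changing the algorithm. The optimality equation is assumed smooth and uniformly regular near the iterates, and the sampling period $\Delta t$, the difference increment $h$ and the initial error are assumed small. If GMRES reduces its residual by a factor $\eta<1$, the error is bounded for gains $\zeta$ with $0<\zeta\Delta t<2(1-\eta^2)/(1+3\eta^2)$. For a Lipschitz plant and fixed $\zeta\Delta t$, it is eventually $O(\Delta t(\Delta t+h))$. The threshold is best possible under these assumptions, which allow nonsymmetric Jacobians. For the symmetric Jacobians of receding horizon problems, the hypothesis on GMRES can be dropped: two iterations suffice for any condition number $\kappa>1$ if $\zeta\Delta t\le 2/\kappa^2$. For regular time-invariant problems, the controller inherits exponential stability from the exact receding horizon law.

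*Keywords:* Receding horizon control; Real-time optimization; Continuation method; GMRES; Error analysis

## 1. Introduction

Receding horizon control of a fast system leaves no time to solve each optimal control problem to convergence. The C/GMRES method of Ohtsuka (2004) instead integrates a differential equation along which the error $F$ in the optimality conditions obeys $\dot F=A_sF$, usually with $A_s=-\zeta I$. The linear equation for the derivative of the input is solved approximately by GMRES (Saad & Schultz, 1986), started from the previous derivative. The user must decide how many iterations to perform and how large a gain $\zeta$ they can support.

Theorem 7 of Ohtsuka (2004) bounds the error of the entire algorithm when GMRES always reduces its residual by a factor $\eta$. However, its conditions force $\eta<1/(1+2M^2)\le1/3$, where $M$ bounds the Jacobian and its inverse. A fixed small number of iterations cannot guarantee such a reduction for an ill-conditioned problem. Moreover, the bound is only of first order in $\Delta t$, and the state and the input are assumed to remain in a prescribed region.

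Later studies of the method address other questions. Knyazev, Fujii, and Malyshev (2015) accelerate the linear solver by preconditioning and by using the symmetry of the Jacobian. Shima, Ito, and Miyano (2024) give conditions for contraction of the closed loop, but in continuous time, with exact linear solves and a positive definite Hessian. Moriyasu, Kawaguchi, and Kashima (2024) note that discretization and truncation leave practical C/GMRES without a stability guarantee.

There are also general theories of real-time optimization. Closed-loop stability has been proved for optimizers that contract toward the current solution (Liao-McPherson, Nicotra, & Kolmanovsky, 2020; Zanelli, Tran-Dinh, & Diehl, 2021; Chen, Bullo, & Dall'Anese, 2025). Tracking errors of second or higher order are known for prediction-correction methods (Simonetto, Mokhtari, Koppel, Leus, & Ribeiro, 2016). These include methods that extrapolate past iterates and then apply a sufficiently strong correction (Kamijima, Marumo, & Takeda, 2025). However, the warm start gives C/GMRES momentum, and the method need not contract even when every GMRES call does.

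In this paper, we determine which pairs $(\eta,\zeta\Delta t)$ guarantee decay of the error for small sampling periods. The analysis uses the orthogonality of the final GMRES residual to the change in the residual, which yields an explicit quadratic Lyapunov function. The resulting condition does not involve $M$, admits every $\eta<1$, and is sharp in the class of equations covered by the assumptions. We then verify the hypothesis on GMRES for receding horizon problems and prove closed-loop stability in the time-invariant case.

Several tools are borrowed. Describing an algorithm by quadratic constraints follows Lessard, Recht, and Packard (2016), and de Klerk, Glineur, and Taylor (2017) use orthogonality in this way for exact line searches. Forward differences are treated as in Kelley (1995) and Ohtsuka (2004). The passage from the optimizer to the closed loop follows the small-gain reasoning of Zanelli et al. (2021).

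Sections 2–4 recall the problem and the algorithm. Section 5 states the results, whose proofs are in the Appendices. Section 6 gives exactly solvable examples, and Section 7 concludes.

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. For $z=(U,x,t)$, let $|z|:=\|U\|+\|x\|+|t|$. The functions defining the problem are smooth, and arithmetic is exact.

## 2. Receding horizon control problem

Consider the model $\dot x=f(x,u,p(t))$ with state $x\in\mathbb R^n$, input $u\in\mathbb R^{m_u}$ and a given parameter $p(t)$. At time $t$, the input is chosen to minimize

$$\varphi(x(t+T),p(t+T))+\int_t^{t+T}L(x,u,p)\,dt'$$

along the trajectory predicted from the measured state, subject to $m_c$ equality constraints $C(x,u,p)=0$. Only the initial value of the optimal input is applied. The horizon $T\ge0$ may depend on $t$.

## 3. Discretized problem

Let $\Delta\tau:=T/N$, $p_i^*:=p(t+i\Delta\tau)$ and $H:=L+\lambda^{\mathrm T}f+\mu^{\mathrm T}C$. The unknowns are collected in $U:=(u_0^*,\mu_0^*,\dots,u_{N-1}^*,\mu_{N-1}^*)$, and $P_0(U):=u_0^*$. States and costates are determined by

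$$x_0^*=x,\qquad x_{i+1}^*=x_i^*+f(x_i^*,u_i^*,p_i^*)\Delta\tau,\tag{1}$$

$$\lambda_N^*=\varphi_x^{\mathrm T}(x_N^*,p_N^*),\qquad \lambda_i^*=\lambda_{i+1}^*+H_x^{\mathrm T}(x_i^*,\lambda_{i+1}^*,u_i^*,\mu_i^*,p_i^*)\Delta\tau.\tag{2}$$

The first-order optimality conditions read $F(U,x,t)=0$, where

$$F(U,x,t):=\begin{bmatrix}H_u^{\mathrm T}(x_i^*,\lambda_{i+1}^*,u_i^*,\mu_i^*,p_i^*)\\ C(x_i^*,u_i^*,p_i^*)\end{bmatrix}_{i=0,\dots,N-1}.\tag{3}$$

The Jacobian $F_U$ is symmetric. Indeed, use (1) to regard $\varphi+\sum_i(L+\mu_i^{*\mathrm T}C)\Delta\tau$ as a function of $U$. Then (2) is the chain rule for this function, and its gradient is $\Delta\tau\,F$. The case $\Delta\tau=0$ follows by continuity.

## 4. Continuation/GMRES method

Let $t_l:=l\Delta t$, $x_l:=x(t_l)$, $z_l:=(U_l,x_l,t_l)$ and $F_l:=F(z_l)$. Write $W_l$ for the computed value of $\dot U$, and define

$$D_hF(z:W,v,\omega):=\frac{F(z+h(W,v,\omega))-F(z)}{h}.$$

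The following is Algorithm 2 of Ohtsuka (2004) with the warm start. Steps 2–4 are the forward difference GMRES method (FDGMRES).

**Algorithm 1** (C/GMRES). Given $U_0$ and $W_{-1}$, repeat for $l=0,1,\dots$

1. Apply $u=P_0(U_l)$ on $[t_l,t_{l+1})$, measure $x_{l+1}$, and set $v_l:=(x_{l+1}-x_l)/\Delta t$.
2. Set $\hat r_l:=A_sF_l-D_hF(z_l:W_{l-1},v_l,1)$.
3. Start from $q_1:=\hat r_l/\|\hat r_l\|$. For $j=1,\dots,k$, compute $a_j:=D_hF(U_l,x_l+hv_l,t_l+h:q_j,0,0)$, and orthonormalize it against $q_1,\dots,q_j$ to obtain $q_{j+1}$. Here $k=k_{\max}$ unless the process breaks down earlier, and $k=0$ if $\hat r_l=0$.
4. Choose scalars $\xi_j$ that minimize the norm of $\tilde r_l:=\hat r_l-\sum_j\xi_ja_j$, and set $W_l:=W_{l-1}+\sum_j\xi_jq_j$.
5. Set $U_{l+1}:=U_l+W_l\Delta t$.

The defect in the equation $\dot F=A_sF$ is

$$r_l:=F_U(z_l)W_l+F_x(z_l)v_l+F_t(z_l)-A_sF_l.$$

## 5. Error analysis

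### 5.1. Assumptions

Let $\mathcal D$ be a set of points $z=(U,x,t)$. Like Ohtsuka's analysis, Sections 5.1 and 5.2 do not use the particular form (3) of $F$.

**Assumption 1.** $\|F_U\|$, $\|F_U^{-1}\|$, $\|F_x\|$ and $\|F_t\|$ are at most $M$ on $\mathcal D$.

**Assumption 2.** $F_U$, $F_x$ and $F_t$ have Lipschitz constant $K$ on $\mathcal D$ with respect to $|\cdot|$.

**Assumption 3.** For some $\delta_0>0$ and all $l$, every $z$ with $|z-z_l|\le\delta_0$ and $t\ge0$ lies in $\mathcal D$.

**Assumption 4.** For some $\nu\in[0,2M]$ and all $l$,

$$\|v_l\|\le M,\qquad \|v_{l+1}-v_l\|\le\nu+K\Delta t(\|W_l\|+M+1).$$

**Assumption 5.** For some $\eta\in(0,1)$ and all $l$, $\|\tilde r_l\|\le\eta\|\hat r_l\|$.

Assumption 1 implies $M\ge1$. With $\nu=2M$, Assumption 4 asks only that the state have bounded speed, so bounded disturbances are allowed. It holds with $\nu=0$ if $f(x,P_0(U),p(t))$ is bounded by $M$ and $K$-Lipschitz along the trajectory, because $v_{l+1}-v_l$ is the mean of $\dot x(t+\Delta t)-\dot x(t)$ over $[t_l,t_{l+1}]$. Assumption 5 is verified in Section 5.3, and all five assumptions are verified in Section 5.4.

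### 5.2. Main result

Define the threshold and the size of the initial data by

$$\theta^*(\eta):=\frac{2(1-\eta^2)}{1+3\eta^2},\qquad R:=\|A_s\|\|F_0\|+\|W_{-1}\|+1.$$

**Theorem 6.** *Let Assumptions 1–5 hold for Algorithm 1. Let $\varepsilon\in(0,1)$, and let $A_s\ne0$ satisfy one of the following conditions:*

*(a) $A_s$ is symmetric, $-A_s\succeq\varepsilon\|A_s\|I$, and $\|A_s\|\Delta t\le(1-\varepsilon)\theta^*(\eta)$;*

*(b) $\|I+A_s\Delta t\|+\big(\frac{2\eta}{1-\eta}+\varepsilon\big)\|A_s\|\Delta t\le1$.*

*Then there are positive constants $\delta,\gamma,c$, depending only on $\eta,\varepsilon,M,K,\delta_0$ and $k_{\max}$, such that $(\Delta t+h)R\le\delta$ implies, for all $l\ge0$,*

$$\|A_s\|\|F_l\|+\|r_l\|\le c\big(Re^{-\gamma\|A_s\|t_l}+\Delta t+h+\nu\big),\tag{4}$$

$$\|W_l\|\le c\big(Re^{-\gamma\|A_s\|t_l}+1\big).\tag{5}$$

The proof is in Appendix B. The constants are uniform as $\|A_s\|\Delta t\to0$, so the theorem covers fixed gains as well as gains proportional to $1/\Delta t$. The usual scalar gain is a special case of (a).

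**Corollary 7.** *Let Assumptions 1–5 hold with $\nu=0$, and let $A_s=-\zeta I$, where $\zeta\Delta t$ is fixed and*

$$0<\zeta\Delta t<\frac{2(1-\eta^2)}{1+3\eta^2}.\tag{6}$$

*If $(\Delta t+h)R$ is sufficiently small, then $\limsup_{l\to\infty}\|F_l\|\le c\,\Delta t(\Delta t+h)$, with $c$ independent of $\Delta t$ and $h$. For $\zeta\Delta t=1$, condition (6) is $\eta<1/\sqrt5$.*

For comparison, Theorem 7 of Ohtsuka (2004) requires $\eta M^2<1$ and

$$\|I+A_s\Delta t\|+\eta''\|A_s\|\Delta t\le1,\quad\text{where}\quad\eta''>\frac{\eta(1+M^2)}{1-\eta M^2}\ge\frac{2\eta}{1-\eta}.$$

Every matrix $A_s$ admitted there therefore satisfies (b) for some $\varepsilon$. Since $\|I+A_s\Delta t\|\ge1-\|A_s\|\Delta t$, that condition also forces $\eta''\le1$, and hence $\eta<1/(1+2M^2)$. Condition (6) admits every $\eta<1$.

The bound $\delta_F$ on $\|F_l\|$ in that paper satisfies $\|A_s\|\delta_F\ge\eta$, by its Eqs. (B.5)–(B.7). In (4), this constant level is replaced by $O(\Delta t+h)$ when $\nu=0$. On the other hand, Ohtsuka's restrictions on $h$ and $\Delta t$ are explicit, whereas we do not evaluate $\delta$. Our Assumption 3 also asks for a margin $\delta_0$ independent of $h$.

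The next theorem shows that (6) cannot be relaxed.

**Theorem 8.** *Let $\eta\in(0,1)$, $k_{\max}\ge1$ and $\theta^*(\eta)\le\theta<2$. There are an orthogonal matrix $Q$ of order $2k_{\max}$ and a number $g\ge1$ with the following property. Let $F=QU$, let the state be constant, and let $A_s=-(\theta/\Delta t)I$. For all $h,\Delta t>0$ and any prescribed $\|F_0\|>0$, Algorithm 1 has a run with $\Delta t\|W_{-1}\|\le2\|F_0\|$ that satisfies Assumptions 1–5 with $M=1$ and $\nu=0$, and*

$$\|F_l\|=g^l\|F_0\|\qquad(l\ge0).$$

*If $\theta>\theta^*(\eta)$, then $g>1$.*

The proof is in Appendix C.1. Taking $\|F_0\|=\Delta t$ gives $R\le5$ and $\|A_s\|\|F_l\|\ge\theta$, so (4) fails for small $\Delta t$ and $h$. For $\theta\ge2$, it fails already for $F=U$, where $F_{l+1}=(1-\theta)F_l$.

The matrix $Q$ is not symmetric. Section 6.1 shows that, for $\zeta\Delta t=1$ and $k_{\max}=1$, the threshold is also attained by a problem of the form (3).

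### 5.3. A fixed number of iterations

For $\kappa>1$, define

$$\theta_\kappa:=\frac{2\sinh^2\psi}{\sinh^2\psi+4},\qquad \psi:=\Big\lfloor\frac{k_{\max}}2\Big\rfloor\log\frac{\kappa+1}{\kappa-1}.\tag{7}$$

**Theorem 9.** *Let $F$ be given by (3), let Assumptions 1–4 hold, and let every $F_U(z_l)$ have condition number at most $\kappa$. Let $k_{\max}\ge2$, $\varepsilon\in(0,1)$ and $A_s=-\zeta I$ with $0<\zeta\Delta t\le(1-\varepsilon)\theta_\kappa$. Then the conclusion of Theorem 6 holds without Assumption 5, with constants depending on $\kappa$ in place of $\eta$. If every $F_U(z_l)$ is positive definite, the same is true for $k_{\max}\ge1$ with $\psi:=k_{\max}\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$.*

The proof is in Appendix C.2. For $k_{\max}=2$, formula (7) gives

$$\theta_\kappa=\frac{2\kappa^2}{\kappa^4-\kappa^2+1}>\frac2{\kappa^2}.$$

Thus two iterations suffice for any condition number, provided that the gain is reduced and the sampling is fast enough. The common choice $\zeta\Delta t=1$ is covered when $\sinh\psi>2$. This holds if $\lfloor k_{\max}/2\rfloor\ge0.73\kappa$, or if $k_{\max}\ge0.73\sqrt\kappa$ in the positive definite case.

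### 5.4. Closed-loop stability

Now let $p$ and $T$ be constant, and let the plant obey the model $\dot x=f(x,u)$. The following assumption concerns only the exact control law.

**Assumption 10.** There are positive constants $a,a_1,a_2$ and a smooth function $V_c$ with $a_1\|x\|^2\le V_c(x)\le a_2\|x\|^2$ on $\mathbb R^n$. On a neighborhood of $X_0:=\{x:V_c(x)\le1\}$, the equation $F=0$ has a smooth solution $U^*(x)$ at which $F_U$ is nonsingular with condition number less than $\kappa$. The field $f^*(x):=f(x,P_0(U^*(x)))$ satisfies $f^*(0)=0$ and $\nabla V_c^{\mathrm T}f^*\le-aV_c$ on $X_0$.

**Theorem 11.** *Let $F$ be given by (3), let Assumption 10 hold, and fix $k_{\max}\ge2$ and $\theta\in(0,\theta_\kappa)$. Run Algorithm 1 with $A_s=-(\theta/\Delta t)I$, $h\le\Delta t$ and $W_{-1}=0$, and put $E_l:=\|U_l-U^*(x_l)\|$. There are $\delta,c>0$ such that, if $\Delta t\le\delta$, $x_0\in X_0$ and $E_0\le\delta$, then for all $l\ge0$ we have $x_l\in X_0$ and*

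$$\|x_l\|+E_l+\Delta t\|W_l\|\le c\,e^{-at_l/8}(\|x_0\|+E_0).$$

The proof is in Appendix C.3. No hypothesis is made on the iterates after $l=0$ or on the residuals of GMRES.

## 6. Examples

In all three examples $N=1$, $f=0$, $\varphi=0$ and $\zeta\Delta t=1$. We first record the form of Algorithm 1 when $F=QU$ is linear and $A_s=-(\theta/\Delta t)I$. Let $S(y)$ be the residual left by $k_{\max}$ GMRES iterations for $Q$ from the initial residual $y$, and put $F_{-1}:=F_0-\Delta t\,QW_{-1}$. The forward differences are exact, $S$ commutes with real scalars, and $-\Delta t\,\hat r_l=(1+\theta)F_l-F_{l-1}$. Therefore

$$F_{l+1}=(1-\theta)F_l+S\big((1+\theta)F_l-F_{l-1}\big).\tag{8}$$

### 6.1. A constrained problem on the threshold

Let $u\in\mathbb R^2$, $L=u_2^2/2$, $C=u_1$ and $k_{\max}=1$. Then $U=(u_1,u_2,\mu)$ and $F=(\mu,u_2,u_1)$. Identify $(a,0,b)$ with $a+\mathrm ib$, so that $F_U$ acts on this plane by $y\mapsto\mathrm i\bar y$.

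Let $F_0$ be a nonzero real multiple of $(1+\sqrt5)/2+\mathrm i$, and put $F_l:=\mathrm i^lF_0$ for $l\ge-1$. Each $F_l^2$ is a real multiple of $1+2\mathrm i$. For $y:=2F_l-F_{l-1}=(2+\mathrm i)F_l$, the vector $F_Uy=(1+2\mathrm i)\bar F_l$ is therefore a real multiple of $F_l$. Hence $S(y)=\mathrm iF_l$, and (8) holds.

Every GMRES call reduces the residual by exactly $1/\sqrt5$, but $\|F_l\|$ is constant. Thus the value $1/\sqrt5$ in Corollary 7 is sharp among receding horizon problems.

If instead $F_0$ is a multiple of $(1,0,0)$ and $W_{-1}=0$, then GMRES stagnates and $U_l$ never changes, whatever the gain. So $k_{\max}\ge2$ is needed in the first part of Theorem 9.

### 6.2. Divergence for a strictly convex problem

Let $L=u^{\mathrm T}Qu/2$ with $Q=\operatorname{diag}(1,9,33)$, let there be no constraint, and let $k_{\max}=2$. For $y$ with nonzero entries, put

$$n(y):=\tfrac1{256}\,(297/y_1,\,-44/y_2,\,3/y_3).$$

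This vector is orthogonal to $Qy$ and $Q^2y$, and $n(y)^{\mathrm T}y=1$. Hence $S(y)=n(y)/\|n(y)\|^2$ and $S(S(y))=\eta_0^2y$, where $\eta_0^{-1}:=\|n(y)\|\|y\|$. Such two-cycles are classical for restarted Krylov methods (Forsythe, 1968).

Take $y=(30,11,\sqrt3)$. Then $\eta_0^2=6400/11701$ and $S(y)=4\eta_0^2(9.9,-4,\sqrt3)$. Starting (8) from $F_{-1}=-y$ and $F_0=0$ gives

$$F_1=S(y),\qquad F_2=2\eta_0^2y,\qquad F_3=S\big(4\eta_0^2(20.1,\,15,\,0)\big)=0.$$

The last equality holds because the argument has only two eigencomponents. Thus $(F_2,F_3)=-2\eta_0^2(F_{-1},F_0)$, with $2\eta_0^2>1.09$.

By scaling, an arbitrarily small error in $W_{-1}$ causes exponential divergence for every $\Delta t$. The choice $\zeta\Delta t=1$ is therefore not safe even for strictly convex problems. The positive definite case of Theorem 9 gives $\theta_\kappa=19074/75073>1/4$, so $\zeta\Delta t=1/4$ is safe here.

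### 6.3. Order of the error

Let $u$ be scalar, $L=(u-p)^2/2$, $p(t)=\sin t$ and $h=\Delta t/2$. Then $F=U-\sin t$ and GMRES is exact. Taylor expansion gives $F_{l+1}=\frac14\Delta t^2\sin t_l+O(\Delta t^3)$. The second order in Corollary 7 therefore cannot be raised in general.

## 7. Conclusions

Under Assumptions 1–5, and for small sampling periods, difference increments and initial errors, (6) is exactly the range of scalar gains for which the estimate (4) is guaranteed. Within this range, a Lipschitz plant and a fixed value of $\zeta\Delta t$ give a second-order error. For receding horizon problems, the condition number of the Jacobian determines a gain for which two GMRES iterations suffice. Under Assumption 10, this controller is exponentially stabilizing.

Among problems with symmetric Jacobians, sharpness has been proved only for $\zeta\Delta t=1$ and $k_{\max}=1$. The bound (7) is sufficient, and the largest admissible gain for given $\kappa$ and $k_{\max}$ is not determined here.

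## Appendix A. Quantities in error analysis

$$\Theta:=-A_s\Delta t,\qquad\theta:=\|\Theta\|,\qquad\Delta:=\Delta t+h,\qquad\sigma:=\frac14+\frac{\eta^2}{1-\eta^2}=\frac1{2\theta^*(\eta)},$$

$$G_l:=F_l/\Delta t,\qquad e_l:=D_hF(z_l:W_{l-1},v_l,1),\qquad s_l:=-\tilde r_l,\qquad d_l:=s_l-\Theta G_l,$$

$$\alpha_l:=G_{l+1}-G_l-d_l,\qquad\beta_l:=e_{l+1}-d_l,\qquad w_l:=\|\alpha_l\|+\|\beta_l\|,$$

$$y_l:=\theta\|G_l\|+\|e_l\|,\qquad\omega_l:=\Delta(\|W_{l-1}\|+y_l+1),\qquad b_l:=\|v_l\|+\iota.$$

Here $\iota=1$, except in Appendix C.3, where $F$ does not depend on $t$ and $\iota=0$. The definitions give

$$-\hat r_l=\Theta G_l+e_l,\qquad\|\hat r_l\|\le y_l,\qquad e_l-d_l=\tilde r_l-\hat r_l.\tag{A.1}$$

Below, $c$ is a positive constant that may change from line to line, and $O(X)$ is a term of norm at most $cX$. In Appendix B, constants depend only on the quantities listed in Theorem 6.

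## Appendix B. Proof of the main result

### B.1. Analysis of FDGMRES

Step 4 of Algorithm 1 is a least-squares problem, so $\tilde r_l$ is orthogonal to $\hat r_l-\tilde r_l$. By (A.1), Assumption 5 and Pythagoras' theorem,

$$s_l^{\mathrm T}(e_l-d_l)=0,\qquad\|s_l\|^2\le(\sigma-\tfrac14)\|e_l-d_l\|^2.\tag{B.1}$$

In the next two lemmas, Jacobians are evaluated at $z_l$ unless otherwise stated.

**Lemma B.1.** *Let Assumptions 1–4 hold, and let $h$ be sufficiently small. Then*

$$\|W_l-W_{l-1}\|\le2M\|\hat r_l\|,\qquad F_U(W_l-W_{l-1})=\hat r_l-\tilde r_l+O(h\|\hat r_l\|).$$

*Moreover, there is a matrix $B=F_U+O(h)$ such that $\|\tilde r_l\|\le\|P(B)\hat r_l\|$ for every real polynomial $P$ of degree at most $k_{\max}$ with $P(0)=1$.*

**Proof.** We may assume $\hat r_l\ne0$. We have

$$a_j=\int_0^1F_U(U_l+\xi hq_j,\,x_l+hv_l,\,t_l+h)\,q_j\,d\xi.$$

If $h(M+2)\le\delta_0$, it follows that $\|a_j-F_Uq_j\|\le Kh(M+3/2)$. Put $B:=F_U+\sum_{j=1}^k(a_j-F_Uq_j)q_j^{\mathrm T}$. Then $\|B-F_U\|\le Kh\sqrt{k_{\max}}(M+3/2)$, and $\|B^{-1}\|\le2M$ for small $h$.

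Since $Bq_j=a_j$, Steps 3 and 4 are exact GMRES for $B$. This gives the polynomial bound, with $\tilde r_l=0$ in the case of breakdown. Finally, $B(W_l-W_{l-1})=\hat r_l-\tilde r_l$ is an orthogonal projection of $\hat r_l$, which gives the two displayed estimates. □

**Lemma B.2.** *Let Assumptions 1–4 hold. There is a constant $\delta_1>0$ such that $\omega_l\le\delta_1$ implies*

$$\|W_{l-1}\|+\|W_l\|\le c(y_l+b_l),\qquad\|r_l\|\le c(y_l+\Delta),\tag{B.2}$$

$$w_l\le c\big(\omega_ly_l+\Delta\,b_l+\|v_{l+1}-v_l\|\big).\tag{B.3}$$

**Proof.** If $\tau(\|W\|+\|v\|+1)\le\delta_0$, Assumptions 2 and 3 give

$$\|D_\tau F(z_l:W,v,1)-F_UW-F_xv-F_t\|\le\tfrac12K\tau(\|W\|+\|v\|+\iota)^2,\tag{B.4}$$

and likewise at $z_{l+1}$. Since $h\le\omega_l$, Lemma B.1 applies for small $\delta_1$ and gives $\|W_l\|\le\|W_{l-1}\|+2My_l$. Thus $\Delta(\|W_{l-1}\|+\|W_l\|+M+1)\le c\delta_1\le\delta_0$, which justifies each use of (B.4) below.

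Applying (B.4) to $e_l$ yields

$$\|W_{l-1}\|\le M(y_l+Mb_l)+\tfrac12MKh(\|W_{l-1}\|+b_l)^2.$$

For small $\delta_1$, the last term is at most $\frac12(\|W_{l-1}\|+b_l)$. This proves the first part of (B.2).

Put $X:=\Delta((y_l+b_l)^2+y_l)$. Since $b_l\le M+1$, we have $X\le c(\omega_ly_l+\Delta\,b_l)$. Let $g_l:=F_UW_l+F_xv_l+F_t$. By (B.4), Lemma B.1 and (A.1),

$$g_l=e_l+\hat r_l-\tilde r_l+O(X)=d_l+O(X).$$

Hence $r_l=g_l+\Theta G_l=s_l+O(X)$. As $\|s_l\|\le y_l$, the second part of (B.2) follows.

Next, $G_{l+1}-G_l=D_{\Delta t}F(z_l:W_l,v_l,1)=g_l+O(X)$, so $\alpha_l=O(X)$.

Finally, expand $e_{l+1}$ by (B.4) at $z_{l+1}$. The remainder is $O(X+\|v_{l+1}-v_l\|)$, because $\|v_{l+1}-v_l\|\le2M$. In the linear part, replacing $v_{l+1}$ by $v_l$ costs at most $M\|v_{l+1}-v_l\|$. Replacing the Jacobians by their values at $z_l$ then costs at most $K\Delta t(\|W_l\|+b_l)^2$. Therefore $e_{l+1}=g_l+O(X+\|v_{l+1}-v_l\|)$, which bounds $\beta_l$ and proves (B.3). □

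### B.2. Analysis of the error recursion

By definition,

$$G_{l+1}=G_l+d_l+\alpha_l,\qquad e_{l+1}=d_l+\beta_l.\tag{B.5}$$

The next lemma is the central step. It shows that this recursion forgets its initial value and its perturbations at a geometric rate.

**Lemma B.3.** *Let Assumption 5 and either (a) or (b) hold. There are $\gamma>0$ and $\Gamma\ge1$, depending only on $\eta$ and $\varepsilon$, such that $\rho:=1-\gamma\theta\ge1/2$ and $y_l\le\Gamma\bar y_l$, where*

$$\bar y_0:=y_0,\qquad\bar y_{l+1}:=\max\{\rho\bar y_l,\,w_l\}.$$

**Proof.** In both cases $\theta\le2$. We repeatedly use $\bar y_l\le\bar y_{l+1}/\rho$ and $w_l\le\bar y_{l+1}$.

*Case (a).* Here $\Theta\succeq\varepsilon\theta I$ and $I-2\sigma\Theta\succeq\varepsilon I$. Define

$$V(G,e):=G^{\mathrm T}\Theta G+(2\sigma-1)G^{\mathrm T}\Theta e+e^{\mathrm T}\big((\sigma+\tfrac12)I-\sigma\Theta\big)e.$$

Completing the square gives

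$$V=\|\Theta^{1/2}(G+(\sigma-\tfrac12)e)\|^2+e^{\mathrm T}\big((\sigma+\tfrac12)I-(\sigma^2+\tfrac14)\Theta\big)e.$$

Since $2\sigma\theta\le1$ and $\sigma\ge1/4$, the last term is at least $\sigma\|e\|^2/2$, and $|\sigma-\frac12|\le\sigma$. Thus $\|\Theta G\|\le\sqrt{\theta V}+\theta\sigma\sqrt{2V/\sigma}\le2\sqrt{\theta V}$. Estimating the three terms of $V$ separately gives an upper bound, and together

$$\tfrac14\|\Theta G\|^2\le\theta V(G,e)\le\tfrac2\varepsilon(\|\Theta G\|+\|e\|)^2.\tag{B.6}$$

For arbitrary vectors $G,e,d$ and $s:=d+\Theta G$, the following identity holds:

$$\begin{aligned}V(G+d,d)-V(G,e)={}&\|s\|^2-(\sigma-\tfrac14)\|e-d\|^2-2\sigma s^{\mathrm T}(e-d)\\&-\|\Theta G-\tfrac12(e-d)\|^2\\&-\tfrac12d^{\mathrm T}(I-2\sigma\Theta)d-\tfrac12e^{\mathrm T}(I-2\sigma\Theta)e.\end{aligned}\tag{B.7}$$

Indeed, both sides expand to

$$(2\sigma+1)G^{\mathrm T}\Theta d-(2\sigma-1)G^{\mathrm T}\Theta e+(\sigma+\tfrac12)(\|d\|^2-\|e\|^2)+\sigma(d^{\mathrm T}\Theta d+e^{\mathrm T}\Theta e).$$

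Apply (B.7) at step $l$, and put $V_l:=V(G_l,e_l)$ and $Z:=\|\Theta G_l\|+\|d_l\|+\|e_l\|$. By (B.1), the first line on the right of (B.7) is nonpositive. Also,

$$Z\le\|\Theta G_l-\tfrac12(e_l-d_l)\|+\tfrac32(\|d_l\|+\|e_l\|).$$

The Cauchy–Schwarz inequality and $I-2\sigma\Theta\succeq\varepsilon I$ therefore give

$$V(G_l+d_l,d_l)\le V_l-\frac{Z^2}{1+9/\varepsilon}\le V_l-\frac\varepsilon{10}Z^2.$$

The gradient of $V$ involves $G$ only through $\Theta G$, so its norm at $(G_l+d_l,d_l)$ is at most $cZ$. The Hessian of $V$ is bounded by $c$. By (B.5), Young's inequality and (B.6), there is a constant $c'$ such that

$$V_{l+1}\le V_l-\tfrac\varepsilon{20}Z^2+c'w_l^2\le(1-4\gamma\theta)V_l+c'w_l^2,\qquad\gamma:=\varepsilon^2/160.$$

Let $D:=\max\{2/\varepsilon,\,c'/(2\gamma)\}$. Since $(1-4\gamma\theta)/\rho^2\le1-2\gamma\theta$, induction gives $\theta V_l\le D\bar y_l^2$. Hence $\theta\|G_l\|\le D'\bar y_l$ with $D':=2\sqrt D/\varepsilon$.

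It remains to bound $e_l$. From (B.5) and Assumption 5,

$$\|e_{l+1}\|\le\eta\|e_l\|+2\theta\|G_l\|+w_l.$$

Since $\theta\le\theta^*(\eta)\le4(1-\eta)$, we have $\rho\ge(1+\eta)/2$. Induction now gives $\|e_l\|\le\frac{1+\eta}{1-\eta}(4D'+1)\bar y_l$.

*Case (b).* Put $\Lambda:=2/(1-\eta)+\varepsilon$ and $\varepsilon':=(1-\eta)\varepsilon$. Then

$$\|I-\Theta\|+\theta\eta\Lambda\le1-\varepsilon'\theta,\qquad\eta\Lambda+2=\Lambda-\varepsilon'.$$

By (A.1) and (B.5),

$$G_{l+1}=(I-\Theta)G_l+s_l+\alpha_l,\qquad-\hat r_{l+1}=s_l+\Theta(G_{l+1}-G_l)+\beta_l.$$

Let $\gamma:=\varepsilon'/(4\Lambda)$ and $D:=2/\varepsilon'$. We claim that $\theta\|G_l\|\le D\bar y_l$ and $\|\hat r_l\|\le\Lambda D\bar y_l$. This is clear for $l=0$. If it holds at $l$, then

$$\theta\|G_{l+1}\|\le\Big(\frac{1-\varepsilon'\theta}\rho+\frac{\varepsilon'\theta}2\Big)D\bar y_{l+1}\le D\bar y_{l+1},$$

$$\|\hat r_{l+1}\|\le\Big(\frac{\Lambda-\varepsilon'}\rho+\frac{\varepsilon'}2\Big)D\bar y_{l+1}\le\Lambda D\bar y_{l+1}.$$

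Here we used $\gamma\le\varepsilon'/2$ and $\gamma\theta\Lambda\le\varepsilon'/2$. The result follows from $y_l\le2\theta\|G_l\|+\|\hat r_l\|$. □

### B.3. Analysis of C/GMRES

**Proof of Theorem 6.** Let $\delta\le\min\{1,\delta_0/(M+1)\}$. Then (B.4) gives $y_0\le c_0R$ for a constant $c_0$. By Lemma B.2 and Assumption 4, there is a constant $c_1$ such that

$$\omega_l\le\delta_1\quad\Longrightarrow\quad w_l\le c_1(\omega_ly_l+\Delta+\nu).\tag{B.8}$$

Put $c_2:=\Gamma\max\{c_0,2c_1(1+2M)\}$ and $c_3:=\max\{1,c(c_2+M+1)\}$, with $c$ from (B.2). None of these constants depends on $\delta$. Reduce $\delta$ so that

$$(c_2+c_3+1)\delta\le\min\{\delta_1,\,1/(4c_1\Gamma)\}.$$

We prove by induction that

$$\bar y_l\le\max\{c_0R\rho^l,\,2c_1(\Delta+\nu)\},\qquad\|W_{l-1}\|\le c_3R.\tag{B.9}$$

This holds for $l=0$. If it holds at $l$, Lemma B.3 gives $y_l\le c_2R$, and hence

$$\omega_l\le(c_2+c_3+1)R\,\Delta\le\min\{\delta_1,\,1/(4c_1\Gamma)\}.\tag{B.10}$$

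Then (B.2) gives $\|W_l\|\le c_3R$, and (B.8) gives

$$w_l\le\tfrac14\bar y_l+c_1(\Delta+\nu)\le\max\{\tfrac12\bar y_l,\,2c_1(\Delta+\nu)\}.$$

Since $\rho\ge1/2$, (B.9) holds at $l+1$.

Finally, $\|A_s\|\|F_l\|\le y_l\le\Gamma\bar y_l$ and $\rho^l\le e^{-\gamma\|A_s\|t_l}$. Estimates (4) and (5) follow from (B.2) and (B.9). □

The estimates up to step $l$ use the assumptions only for $z_j$, $v_j$ and the GMRES calls with $j\le l$. They can therefore be applied to a finite run.

## Appendix C. Proofs of the remaining results

### C.1. Sharpness

**Proof of Theorem 8.** For complex $\xi$, define

$$\Phi(\xi):=\frac{(1+\theta)\xi-1}{\xi(\xi-1+\theta)}=1-\frac{(\xi-1)^2}{\xi(\xi-1+\theta)}.$$

On the unit circle,

$$\Phi(e^{\mathrm i\phi})=1+\frac{2-2\cos\phi}{e^{\mathrm i\phi}-1+\theta}.$$

Thus $\operatorname{Re}\Phi-1$ changes sign at $\phi_0:=\arccos(1-\theta)\in(0,\pi)$. At that point $\Phi=1-2\mathrm i\theta/\sin\phi_0$, so

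$$|\Phi(e^{\mathrm i\phi_0})|^{-2}=\frac{2-\theta}{2+3\theta}\le\eta^2.$$

The last inequality is equivalent to $\theta\ge\theta^*(\eta)$.

If equality holds, take $\xi:=e^{\mathrm i\phi_0}$. Otherwise, note that the sign change persists on short arcs of circles of radius slightly greater than one. The intermediate value theorem then gives $\xi$ near $e^{\mathrm i\phi_0}$ with $|\xi|>1$, $\operatorname{Re}\Phi(\xi)=1$ and $|\Phi(\xi)|^{-1}<\eta$.

In either case, put $g:=|\xi|$ and $\chi:=1/\Phi(\xi)$. Then $|\chi|\le\eta$ and $\operatorname{Re}\chi=|\chi|^2$. The latter means that $\chi$ and $1-\chi$ are orthogonal in $\mathbb C=\mathbb R^2$.

Let $k:=k_{\max}$, and identify $\mathbb R^{2k}$ with $\mathbb C^k$, with standard basis $\mathbf e_1,\dots,\mathbf e_k$. Define the unitary map $Q$ by

$$Q\mathbf e_j:=\mathbf e_{j+1}\quad(j<k),\qquad Q\mathbf e_k:=\frac{1-\chi}{|1-\chi|}\,\mathbf e_1.$$

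For $y\in\mathbb C\mathbf e_1$, the vectors $Qy,\dots,Q^{k-1}y$ are orthogonal to $\mathbb C\mathbf e_1$, and $Q^ky$ is a real multiple of $(1-\chi)y$. The projection of $y$ on their real span is therefore $(1-\chi)y$, so $S(y)=\chi y$.

By the definition of $\Phi$, the sequence $F_l:=\xi^lF_0$ $(l\ge-1)$ solves (8) for every $F_0\in\mathbb C\mathbf e_1$. Assumption 5 holds because $|\chi|\le\eta$, and Assumptions 1–4 are immediate. Finally, $\Delta t\|W_{-1}\|=|1-\xi^{-1}|\|F_0\|\le2\|F_0\|$. □

### C.2. A fixed number of iterations

**Proof of Theorem 9.** We use the classical Chebyshev bound (see, e.g., Greenbaum, 1997). On an interval $[\tau_1,\tau_2]\subset(0,\infty)$ with $\tau_2/\tau_1=q^2>1$, the shifted Chebyshev polynomial of degree $j$, normalized to equal one at zero, has modulus at most $1/\cosh\big(j\log\frac{q+1}{q-1}\big)$.

Let $\bar M:=\|F_U(z_l)\|\in[1/M,M]$. By symmetry, the spectrum of $F_U(z_l)^2$ lies in $[\bar M^2/\kappa^2,\bar M^2]$. Take the Chebyshev polynomial of degree $\lfloor k_{\max}/2\rfloor$ for this interval and compose it with the square. This gives a polynomial $P$ of degree at most $k_{\max}$ with $P(0)=1$ and $\|P(F_U(z_l))\|\le1/\cosh\psi$. In the positive definite case, take instead the polynomial of degree $k_{\max}$ for $[\bar M/\kappa,\bar M]$.

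The coefficients of $P$ are bounded in terms of $M$, $\kappa$ and $k_{\max}$. Hence Lemma B.1 gives

$$\|\tilde r_l\|\le(1/\cosh\psi+ch)\|\hat r_l\|.$$

Since $\theta^*(1/\cosh\psi)=\theta_\kappa$, we can fix $\eta\in(1/\cosh\psi,1)$ with $(1-\varepsilon/2)\theta^*(\eta)\ge(1-\varepsilon)\theta_\kappa$. For sufficiently small $\delta$, the inequality $h\le\delta$ implies Assumption 5 with this $\eta$. Theorem 6(a) applies with $\varepsilon/2$ in place of $\varepsilon$. □

### C.3. Closed-loop stability

**Proof of Theorem 11.** Constants may now depend on the problem, $\theta$ and $k_{\max}$, but not on $\delta$, $\Delta t$, $h$ or the initial data.

*Preliminaries.* Let $\mathcal D$ be the closed $2\delta_0$-neighborhood of the compact graph $\{(U^*(x),x):x\in X_0\}$, with $t$ arbitrary. For small $\delta_0$, the condition number of $F_U$ is at most $\kappa$ on $\mathcal D$, and Assumptions 1 and 2 hold. Choose $M$ and $K$ so that they also bound $f$ and its Lipschitz constant on $\mathcal D$. Then reduce $\delta_0$ so that $MK\delta_0\le1$.

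Suppose that $x_l\in X_0$ and $E_l\le\delta_0$. Taylor's formula gives

$$E_l/(2M)\le\|F_l\|\le ME_l.\tag{C.1}$$

For small $\Delta t$, the pair $(U_l,x(t))$ stays in $\mathcal D$ on $[t_l,t_{l+1}]$, and there $\|\dot x\|\le2\|f(x_l,P_0(U_l))\|$. Since $U^*$ is Lipschitz on $X_0$ and $f^*(0)=0$, we obtain

$$\|v_l\|\le c(\|x_l\|+E_l),\qquad\|v_l-f^*(x_l)\|\le c(E_l+\Delta t\|x_l\|).\tag{C.2}$$

Also $\|\nabla V_c(x)\|\le c\|x\|$ on $X_0$. Expanding $V_c(x_l+v_l\Delta t)$ and using Young's inequality gives, for small $\Delta t$,

$$V_c(x_{l+1})\le(1-a\Delta t/2)V_c(x_l)+c\,\Delta t\,E_l^2.\tag{C.3}$$

*Invariance.* Suppose that $x_j\in X_0$ and $E_j\le\delta_0$ for $j\le l$. Then Assumptions 3 and 4 hold up to step $l$, with $\nu=0$. Moreover, $R\,\Delta\le2(\theta\|F_0\|+\Delta t)\le c\delta$. For small $\delta$, Theorem 9 applies to this finite run. Together with (B.10) and (C.1), it gives

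$$E_l+\Delta t\|W_l\|+\omega_l\le c\delta.\tag{C.4}$$

For small $\delta$, (C.3) now gives $V_c(x_{l+1})\le1$. Then

$$E_{l+1}\le E_l+\Delta t\|W_l\|+c\,\Delta t\|v_l\|\le c\delta\le\delta_0.\tag{C.5}$$

The constants are independent of $l$. By induction, $x_l\in X_0$ and (C.1)–(C.5) hold for all $l$.

*Convergence.* Put $Y_l:=\Delta t\,y_l$, and use Lemma B.2 with $\iota=0$. By (C.1), (C.2) and (B.2),

$$E_l\le cY_l,\qquad\|v_l\|+\Delta t\|W_l\|\le c(\|x_l\|+Y_l).\tag{C.6}$$

The first inequality in (C.5) then gives $\|x_{l+1}\|+E_{l+1}\le c(\|x_l\|+Y_l)$. By (C.2), $\|v_{l+1}\|$ obeys a bound of the same form. Hence (B.3) and (C.4) yield

$$\Delta t\,w_l\le c\delta(\|x_l\|+Y_l).\tag{C.7}$$

Let $N_0:=\|x_0\|+Y_0$ and $\rho_1:=1-a\Delta t/8$. Since $\theta$ is fixed, $\rho\le\rho_1$ for small $\delta$. We claim that, for a sufficiently large constant $D\ge a_2$,

$$\Delta t\,\bar y_l\le N_0\rho_1^l,\qquad V_c(x_l)\le DN_0^2\rho_1^{2l}.\tag{C.8}$$

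This holds for $l=0$. If it holds at $l$, Lemma B.3 gives $Y_l\le\Gamma N_0\rho_1^l$. By (C.3) and (C.6),

$$V_c(x_{l+1})\le\big(1-a\Delta t/2+c\Gamma^2\Delta t/D\big)DN_0^2\rho_1^{2l}\le DN_0^2\rho_1^{2l+2},$$

provided that $D\ge4c\Gamma^2/a$. With $D$ fixed, (C.7) gives, for small $\delta$,

$$\Delta t\,w_l\le c\delta\big(\sqrt{D/a_1}+\Gamma\big)N_0\rho_1^l\le N_0\rho_1^{l+1}.$$

This proves (C.8) at $l+1$.

Since $W_{-1}=0$, we have $\|e_0\|\le M\|v_0\|$, and hence $N_0\le c(\|x_0\|+E_0)$. The theorem follows from (C.6), (C.8) and $\rho_1^l\le e^{-at_l/8}$. □

## References

Chen, Y., Bullo, F., & Dall'Anese, E. (2025). Sampled-data systems: Stability, contractivity and single-iteration suboptimal MPC. arXiv:2505.18336.

de Klerk, E., Glineur, F., & Taylor, A. B. (2017). On the worst-case complexity of the gradient method with exact line search for smooth strongly convex functions. *Optimization Letters*, *11*, 1185–1199.

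Forsythe, G. E. (1968). On the asymptotic directions of the $s$-dimensional optimum gradient method. *Numerische Mathematik*, *11*, 57–76.

Greenbaum, A. (1997). *Iterative methods for solving linear systems*. Philadelphia, PA: SIAM.

Kamijima, T., Marumo, N., & Takeda, A. (2025). A simple yet highly accurate prediction-correction algorithm for time-varying optimization. arXiv:2504.05798.

Kelley, C. T. (1995). *Iterative methods for linear and nonlinear equations*. Philadelphia, PA: SIAM.

Knyazev, A., Fujii, Y., & Malyshev, A. (2015). Preconditioned continuation model predictive control. arXiv:1506.02583.

Lessard, L., Recht, B., & Packard, A. (2016). Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM Journal on Optimization*, *26*(1), 57–95.

Liao-McPherson, D., Nicotra, M. M., & Kolmanovsky, I. (2020). Time-distributed optimization for real-time model predictive control: Stability, robustness, and constraint satisfaction. *Automatica*, *117*, 108973.

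Moriyasu, R., Kawaguchi, S., & Kashima, K. (2024). Sampled-data primal-dual gradient dynamics in model predictive control. arXiv:2401.05100.

Ohtsuka, T. (2004). A continuation/GMRES method for fast computation of nonlinear receding horizon control. *Automatica*, *40*(4), 563–574.

Saad, Y., & Schultz, M. H. (1986). GMRES: A generalized minimal residual algorithm for solving nonsymmetric linear systems. *SIAM Journal on Scientific and Statistical Computing*, *7*(3), 856–869.

Shima, R., Ito, Y., & Miyano, T. (2024). Contraction analysis of continuation method for suboptimal model predictive control. arXiv:2409.10970.

Simonetto, A., Mokhtari, A., Koppel, A., Leus, G., & Ribeiro, A. (2016). A class of prediction-correction methods for time-varying convex optimization. *IEEE Transactions on Signal Processing*, *64*(17), 4576–4591.

Zanelli, A., Tran-Dinh, Q., & Diehl, M. (2021). A Lyapunov function for the combined system-optimizer dynamics in inexact model predictive control. *Automatica*, *134*, 109901.
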